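# A Sharp Price for Gaussian Approximation in Mixed-membership Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network has $n$ nodes and $K$ overlapping communities, and follows the degree-corrected mixed membership (DCMM) model with degrees of order $d=n^a$, $0<a<1$. We ask what fraction of the Fisher information must be given up to obtain an estimator whose errors are jointly normal, in total variation, over all mixed nodes. We also ask what fraction must be added to a Gaussian observation of the memberships before the network can be simulated from it.

We prove matching lower and upper bounds in a local setting, and the two prices agree. If $3/(2k+2)<a<3/(2k)$ for an integer $k\ge2$, the price is $\tau_k d^{-1/3}$. The constant $\tau_k$ is the value of a moment problem of order $2k$ attached to the one-node oracle problem. For two communities it is explicit, and it jumps at each of $a=3/4,\,1/2,\,3/8,\ldots$. For $a>3/4$ the price is $n^{1/2+o(1)}/d$. The lower bounds require the oracle problem to have nonzero skewness.

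## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes. Node $i$ has a probability mass function $\pi_i\in\mathbb R^K$, which gives its weights on $K$ communities. The node is pure if $\pi_i$ is a standard basis vector, and mixed otherwise.

Jin and Ke [7] proved a minimax lower bound for estimating the $\pi_i$ under a degree-weighted $\ell^1$-loss. Their weights come from an oracle problem in which a single $\pi_i$ is unknown. Their proof fixes the pure nodes, perturbs the mixed nodes, and expands the Kullback–Leibler divergence to second order. Both steps suggest regarding the network as a Gaussian observation of the memberships.

How much information does it cost to make this picture true for all nodes at once? We show that the answer is determined by the third-order term of the same expansion in the oracle problem.

### 1.1 Model

In the DCMM model [8], the $A_{ij}$, $i<j$, are independent Bernoulli variables with means
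$$\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j .$$
We fix $K\ge2$ and a symmetric non-singular $P$ with positive entries and unit diagonal. As in the lower bound of [7], $(\theta,P)$ is known. With $\bar\theta$ the average of the $\theta_i$, we assume throughout that
$$\theta_{\max}\le C\theta_{\min},\qquad d:=n\bar\theta^2=n^{a+o(1)},\qquad 0<a<1 .$$

Let $\pi^0_1,\ldots,\pi^0_n$ be reference memberships in which each community has at least $cn$ pure nodes. The other nodes form the set $\mathcal M$, and for them all entries of $\pi_i^0$ are at least $c$. Put $q=K-1$, and let the columns of $H\in\mathbb R^{K\times q}$ be an orthonormal basis of $\mathbf 1_K^\perp$. The pure nodes stay fixed, and for $i\in\mathcal M$,
$$\pi_i=\pi_i^0+d^{-1/2}Hh_i,\qquad h=(h_i)_{i\in\mathcal M}\in\mathcal B:=\{\max_i|h_i|\le\log n\}.$$
Write $\mathcal E=\{\mathbb P_h:h\in\mathcal B\}$ for the experiment of observing $A$.

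The Taylor expansion of the divergence at $h=0$ is
$$KL(\mathbb P_0,\mathbb P_h)=\tfrac12h'\mathcal Ih+\Gamma(h)+(\text{cubic terms involving two nodes})+\cdots, \tag{1.1}$$
where $\mathcal I$ is the Fisher information and $\Gamma(h)=\sum_i\Gamma_i(h_i)$ collects the cubic terms involving one node. Let $D=\mathrm{diag}(D_i)$ be the block-diagonal part of $\mathcal I$. With $b_{ij}=H'P\pi_j^0/(\pi_i^{0\prime}P\pi_j^0)$,
$$D_i=\frac1d\sum_{j\ne i}\frac{\Omega^0_{ij}}{1-\Omega^0_{ij}}b_{ij}b_{ij}',\qquad \Gamma_i(z)=-\frac1{3d^{3/2}}\sum_{j\ne i}\frac{\Omega^0_{ij}(1-2\Omega^0_{ij})}{(1-\Omega^0_{ij})^2}(b_{ij}'z)^3 .$$
We have $cI\le\mathcal I,D\le CI$, where the lower bound comes from the pure nodes and $H'P^2H>0$. The entries of $\mathcal I-D$ are $O(1/n)$.

The pair $(D_i,\Gamma_i)$ describes the oracle problem for node $i$. Its standardized skewness is the cubic form
$$T_i(y)=\sqrt d\;\Gamma_i(D_i^{-1/2}y),\qquad y\in\mathbb R^q,$$
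which has bounded coefficients.

### 1.2 Deficiencies

For experiments $\mathcal F=\{P_h\}$ and $\mathcal F'=\{P'_h\}$, Le Cam's deficiency [10] is
$$\delta(\mathcal F,\mathcal F')=\inf_{\mathsf K}\sup_{h\in\mathcal B}\mathrm{TV}(\mathsf KP_h,P_h')\in[0,1],$$
the infimum being over Markov kernels. Write $\mathcal F'\preceq\mathcal F$ if this tends to $0$, and $\simeq$ if both directions hold. Let $\mathcal G(V)$ be the experiment of observing $N(h,V^{-1})$, or equivalently $N(Vh,V)$. We study
$$\delta_-(\eta)=\delta\big(\mathcal E,\mathcal G((1-\eta)\mathcal I)\big),\qquad \delta_+(\eta)=\delta\big(\mathcal G((1+\eta)\mathcal I),\mathcal E\big).$$
Thus $\delta_-(\eta)\to0$ if and only if, for some randomized estimator, the whole error vector is asymptotically $N(0,(1-\eta)^{-1}\mathcal I^{-1})$ in total variation, uniformly on $\mathcal B$. If $\delta_+(\eta)\to0$, every lower bound for a bounded loss carries over from $\mathcal G((1+\eta)\mathcal I)$ to the network.

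The constants come from a moment problem. For a cubic form $T$ on $\mathbb R^q$ and a polynomial $p$, set
$$\Lambda_{\tau,T}(p)=p(\partial)\,e^{\tau z'z/2+T(z)}\big|_{z=0}.$$
This is the formal expectation of $p$ under a law whose only nonzero cumulants are the second and the third. Define
$$\tau_k(T)=\inf\{\tau>0:\ \Lambda_{\tau,T}(p)\ge0\text{ for all }p\ge0\text{ of degree at most }2k\}.$$

**Lemma 1.1.**

(i) *The function $\tau_k$ is finite and continuous, $\tau_k(sT)=|s|^{2/3}\tau_k(T)$, and $\tau_1=0$.*

(ii) *Let $\tau>\tau_k(T)$. There is a finite set in $\mathbb R^q$ such that, for all $\tilde T$ near $T$, the functional $\Lambda_{\tau,\tilde T}$ agrees up to degree $2k+1$ with a probability law on that set.*

(iii) *For $q=1$, the numbers $c_k=\tau_k(y^3/6)$ increase strictly with $k$, and*
$$c_2=2^{-1/3}\approx0.794,\qquad c_3=(1+\sqrt7/2)^{1/3}\approx1.324 .$$

### 1.3 Lower bound

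**Theorem 1.1 (Lower bound).**

(i) *Let $k\ge2$, $a<3/(2k)$ and $\tau\ge0$. If $\tau_k(T_i)\ge\tau+c$ for at least $cn$ nodes, then*
$$\delta_-(\tau d^{-1/3})\to1\qquad\text{and}\qquad\delta_+(\tau d^{-1/3})\to1 .$$

(ii) *Let $a>3/4$. If $\max_{|u|=1}|T_i(u)|\ge c$ for at least $cn$ nodes, then $\delta_\pm(n^{1/2-\varepsilon}/d)\to1$ for every $\varepsilon>0$.*

**Remark.** Normal limits are known for the estimated positions of a bounded number of nodes, and for particular statistics [1, 3]. Xie and Xu [15] attain the oracle covariance node by node in random dot product graphs. Theorem 1.1 with $\eta=0$ shows that, under nonzero skewness, no estimator has an efficient normal approximation jointly over all nodes in total variation.

### 1.4 Achievability

**Theorem 1.2 (Upper bound).**

(i) *Let $k\ge1$ and $a>3/(2k+2)$. If $\tau>\limsup_n\max_i\tau_k(T_i)$, then*
$$\delta_-(\tau d^{-1/3})\to0\qquad\text{and}\qquad\delta_+(\tau d^{-1/3})\to0 .$$

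(ii) *Let $a>3/4$. Then $\delta_\pm(n^{1/2+\varepsilon}/d)\to0$ for every $\varepsilon\in(0,1/4)$.*

Suppose $3/(2k+2)<a<3/(2k)$ with $k\ge2$. Suppose also that $\max_i\tau_k(T_i)\to\tau^*>0$, and that each neighborhood of $\tau^*$ contains $\tau_k(T_i)$ for a positive fraction of the nodes. The latter condition holds, for instance, when the mixed nodes are of finitely many types, each with at least $cn$ members. The two theorems then match, including the constant: both deficiencies fall from $1$ to $0$ as $\eta$ crosses $\tau^*d^{-1/3}$.

**An example.** Take $K=2$ and equal $\theta_i$. As in the construction of [7], place a positive fraction of the nodes at $(1/2,1/2)$ and make the rest pure, but give the two pure groups different limiting proportions. Let $m_1,m_2$ be the expected numbers of neighbors of a mixed node in these groups. Here $b_{ij}=0$ for mixed $j$, and $b_{ij}$ takes opposite values on the two groups. The threshold is therefore
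$$\eta^*=c_k\,\frac{(2|m_1-m_2|)^{2/3}}{m_1+m_2},\qquad \frac3{2k+2}<a<\frac3{2k}.$$
The constant is $0.794$ for $1/2<a<3/4$ and $1.324$ for $3/8<a<1/2$. It jumps again at every $a=3/(2k)$.

Both theorems rest on a more accurate approximation of the network. For $V\ge cI$, let $\mathcal A(V,\Gamma)$ be the natural exponential family with cumulant function $\frac12h'Vh+\Gamma(h)$. Its members are signed measures, whose negative mass is $o(1)$ by Lemma 2.1 below.

**Theorem 1.3 (Cubic approximation).** *Fix $\varepsilon\in(0,1/10)$ and let $s=d^{-1/2+\varepsilon}$. Then*
$$\mathcal A(\mathcal I-sD,\Gamma)\preceq\mathcal E\preceq\mathcal A(\mathcal I+sD,\Gamma).$$

This explains the thresholds. A third cumulant of size $d^{-1/2}$ is cancelled by adding noise of size $d^{-1/6}$, hence of variance $d^{-1/3}$. The noise has a $2k$-th cumulant of order $d^{-k/3}$, which $n$ nodes can detect when $a<3/(2k)$. All detectable cumulants must be made to vanish, and this is the moment problem.

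**Remark.** Earlier optimality results for DCMM [7, 8, 9] give rates for particular losses. The closest comparisons of experiments are those between multinomial or Poisson models and Gaussian models, by Nussbaum [12], Carter [6], and Ray and Schmidt-Hieber [13]. They bound the deficiency at equal information. Here that deficiency tends to $1$, and we find the change of information that brings it to $0$.

Several tools are borrowed. Bounding a deficiency through a Bayes decision problem is the approach of [4, 13]. Moment matching with Hermite polynomials is familiar from functional estimation [5]. Sampling from the positive part of a signed kernel appears in [11]. The Hubbard–Stratonovich decoupling in Lemma 3.1 follows its use by Bauerschmidt and Bodineau [2].

**Remark.** The results are local, and the kernels may depend on the reference memberships. We do not claim that they can be computed efficiently. We do not determine the constant at the points $a=3/(2k)$, and for $a>3/4$ we determine only the exponent.

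## 2 Proof of Theorems 1.1 and 1.2

In this section we assume Theorem 1.3. All estimates are uniform in $h\in\mathcal B$ and in the node. The letter $J$ denotes a sufficiently large fixed integer, and $\varphi$ is the standard normal density.

If $f$ is the Fourier transform of a finite signed measure, let $\|f\|_*$ be the total variation norm of that measure. This norm is submultiplicative. It is unchanged by dilations and by factors $e^{\mathrm ib't}$. In bounded dimension $m$, Cauchy–Schwarz and Plancherel give
$$\|f\|_*\le C\max_{|\alpha|\le m}\|\partial^\alpha f\|_{L^2}. \tag{2.1}$$

We work with entire functions $F$ that are positive on $\mathcal B$ and have a representation $F(z)=\int e^{z'u}\mu(du)$ for $\operatorname{Re}z\in\mathcal B$, with $\mu$ a signed measure. When $F$ is real on real arguments and decays rapidly in the imaginary directions, Fourier inversion and Cauchy's theorem provide $\mu$. The measure $\nu_h=e^{h'u}\mu(du)/F(h)$ has mass one and Fourier transform
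$$F_h(t)=F(h+\mathrm it)/F(h).$$

Call $F$ *admissible* if $\sup_h\|F_h\|_*\le1+o(1)$, and then write $\mathcal X(F)=\{\nu_h\}$. This family is within $o(1)$ of the exponential family of probability laws $|\nu_h|/\|\nu_h\|$. Deficiencies and sufficiency therefore apply to it up to $o(1)$. In particular, since the sum of two independent observations is sufficient,
$$\mathcal X(F)\otimes\mathcal X(\tilde F)\simeq\mathcal X(F\tilde F)\qquad\text{for admissible }F,\tilde F. \tag{2.2}$$

**Lemma 2.1.** *Let $w$ be a real polynomial of bounded degree on $\mathbb R^q$, with $w(0)=0$ and coefficients $O(\rho)$, $\rho\le1$. Suppose $\operatorname{Re}w(\mathrm it)\le|t|^2/4$, and put $f(t)=e^{-|t|^2/2+w(\mathrm it)}$. For every fixed integer $b\ge1$, the measure with transform $f$ is within $O(\rho^b)$ of $\varphi\cdot(1+p)$, where $p$ is a polynomial of bounded degree with coefficients $O(\rho)$. Moreover, $\|f\|_*\le1+O(\rho^b)$.*

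*Proof.* Taylor's formula gives
$$e^w-\sum_{j<b}\frac{w^j}{j!}=w^b\int_0^1\frac{(1-x)^{b-1}}{(b-1)!}e^{xw}dx .$$
At $\mathrm it$, this remainder and its derivatives of order at most $q$ are $O(\rho^b(1+|t|)^Ce^{|t|^2/4})$. By (2.1), it contributes $O(\rho^b)$ to the norm. The finite sum corresponds to $\varphi\cdot(1+p)$, which has mass one and is negative only where $|u|\ge c\rho^{-c}$. Its negative mass is thus $O(\rho^b)$. ∎

Apply the lemma, after translating and rescaling, to $\exp(\frac c2z_i'z_i+\Gamma_i(z_i))$, with $\rho=d^{-1/2}\log^2n$. Each such factor has norm $1+O(n^{-2})$. Hence $\exp(\frac12z'Vz\pm\Gamma(z))$ is admissible for $V\ge cI$. We also have
$$\mathcal A(V+E,\Gamma)\simeq\mathcal A(V,\Gamma)\qquad\text{if }\|E\|_F\to0, \tag{2.3}$$
and likewise for $\mathcal G$. Indeed, (2.2) lets us split off $\mathcal G(cI/2)$, and the divergence between $N(h,(cI/2)^{-1})$ and $N(h,(cI/2+E)^{-1})$ is $O(\|E\|_F^2)$.

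*Proof of Lemma 1.1.* For $s>0$ we have $\Lambda_{\tau+s,T}(p)=\Lambda_{\tau,T}(p_s)$, where $p_s(x)=\mathbb Ep(x+\sqrt sZ)$ and $Z$ is standard normal. If $p\ge0$ and $p\ne0$, then $\inf p_s>0$. This is because $p_s(x)$ is a norm of the polynomial $p(x+\cdot)$, whose leading coefficients do not depend on $x$.

So for $\tau>\tau_k(T)$, the functional $\Lambda_{\tau,T}$ is strictly positive on nonzero $p\ge0$ of degree at most $2k+1$, since such $p$ have even degree. By separation, it lies in the interior of the convex cone generated by point evaluations. A small simplex around it is generated by finitely many evaluations. As $\Lambda_{\tau,\tilde T}(1)=1$, this proves (ii), and hence upper semicontinuity of $\tau_k$.

Lower semicontinuity holds because $\Lambda_{\tau,T}(p)<0$ is an open condition. Homogeneity follows by rescaling $z$, and finiteness then follows from (ii) at $T=0$. Polynomials of degree two do not see $T$, so $\tau_1=0$.

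For (iii), write $\Lambda=\Lambda_{\tau,y^3/6}$. Nonnegative univariate polynomials are sums of squares. So for $k\ge2$, $c_k$ is the largest root of $\det(\Lambda(x^{i+j}))_{0\le i,j\le k}$. The moments of orders $0,\ldots,6$ are
$$1,\ 0,\ \tau,\ 1,\ 3\tau^2,\ 10\tau,\ 15\tau^3+10 .$$
The determinants for $k=2,3$ are $2\tau^3-1$ and $12\tau^6-24\tau^3-9$, which gives $c_2$ and $c_3$.

Suppose $c_{k+1}=c_k$ for some $k\ge2$, and take $\tau=c_k$. Let $p\neq0$ have least degree subject to $\Lambda(p^2)=0$, so that $1\le\deg p\le k$. By Cauchy–Schwarz, $\Lambda(pg)=0$ whenever $\deg g\le k+1$. The identity $\Lambda(xf)=\tau\Lambda(\dot f)+\frac12\Lambda(\ddot f)$ with $f=p^2$ then gives $\Lambda(\dot p^2)=0$, a contradiction. ∎

### 2.1 The case $\eta=\tau d^{-1/3}$

We first compare experiments in which the nodes are independent.

**Lemma 2.2.** *Let $v\in[c,C]$ and $\eta=\tau d^{-1/3}$ with $\tau>0$.*

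(a) *If $a>3/(2k+2)$ and $\tau>\limsup\max_i\tau_k(T_i)$, then $\mathcal A(vD,\pm\Gamma)\preceq\mathcal G((v+\eta)D)$.*

(b) *Let $a<3/(2k)$. Consider a set of $m\ge n/\log n$ nodes on which $T_i\to T$ uniformly, with $\tau<\tau_k(T)$. For the experiments on these nodes, $\delta\big(\mathcal G((v+\eta)D),\mathcal A(vD,\pm\Gamma)\big)\to1$.*

*Proof.* Since $\tau_k(-T)=\tau_k(T)$, we treat only $+\Gamma$. Use the coordinates $D_i^{1/2}h_i$ and put $\gamma=d^{-1/6}$. Then $D=I$, $\Gamma_i(z)=T_i(\gamma z)$ and $\eta=\tau\gamma^2$. The range of each $h_i$ lies between balls of radii $c\log n$ and $C\log n$.

(a) By Lemma 1.1 and compactness, there are uniformly bounded random vectors $U_i$ whose moments agree with $\Lambda_{\tau,-T_i}$ up to degree $2k+1$. Define $r_i$ by
$$1+r_i(y)=e^{-\tau y'y/2+T_i(y)}\,\mathbb Ee^{y'U_i}.$$
Then $r_i(y)=O(|y|^{2k+2})$ at the origin, and
$$e^{vz'z/2+\Gamma_i(z)}\cdot\mathbb Ee^{\gamma z'U_i}=e^{(v+\eta)z'z/2}\big(1+r_i(\gamma z)\big). \tag{2.4}$$
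By (2.2), it suffices to show that the family defined by the product of (2.4) over $i$ is within $o(1)$ of the Gaussian family.

On $|\operatorname{Re}y|\le1$, the function $r_i$ differs from its Taylor polynomial of degree $J$ by at most $C|y|^{J+1}e^{C|y|^2}$. By Cauchy's estimates and (2.1), replacing $r_i$ by this polynomial changes the measure of node $i$ by $O((\gamma\log n)^{J+1})=O(n^{-2})$. These errors add over the nodes, since each measure has norm $1+O(n^{-2})$.

After the replacement, node $i$ has density $1+p_i$ with respect to its Gaussian law. Here $p_i$ is a polynomial in the centered observation, with mean zero and coefficients $O((\gamma\log n)^{2k+2})$. Under the Gaussian law,
$$\mathbb E\Big(\prod_i(1+p_i)-1\Big)^2\le\big(1+C(\gamma\log n)^{4k+4}\big)^n-1\to0,$$
because $n\gamma^{4k+4}=n^{1-(2k+2)a/3+o(1)}$.

(b) Choose $p\ge0$ of degree at most $2k$ with $\Lambda_{\tau,-T}(p)=-2$. Let $\omega=1+v+\eta$, let $\varphi_\omega$ be the density of $N(0,I/\omega)$, and define
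$$\psi=\varphi_\omega^{-1}\cdot p(-\partial/\gamma)\varphi_\omega .$$
This is a polynomial with coefficients $O(\gamma^{-2k})$. For a polynomial $Q$ and a vector $x_0$, integration by parts gives
$$\int\psi(x)Q(\gamma x)\varphi_\omega(x)dx=\int(p(\partial)Q)(\gamma x)\varphi_\omega(x)dx, \tag{2.5}$$
$$\int\psi(x)\varphi_\omega(x-x_0)dx=p(\omega x_0/\gamma)\ge0 . \tag{2.6}$$

Draw the $h_i$ independently from $N(0,I)$ conditioned on $|h_i|\le r:=c\log n$. For a point $Y$ in the sample space of $\mathcal A$, put $\hat h_i=Y_i/(1+v)$, and consider the event
$$E=\Big\{\max_i|\hat h_i|\le r/2,\quad \frac1m\sum_i\psi(h_i-\hat h_i)\le-1\Big\}.$$

First suppose $Y$ comes from $\mathcal A(vI,\Gamma)$. Replacing $\nu_h$ by $|\nu_h|$ and normalizing changes the joint law of $(h,Y)$ by $o(1)$. Lemma 2.1 applies to $(Y_i-vh_i)/\sqrt v$, and shows that $\max_i|\hat h_i|\le r/2$ with probability tending to one.

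Given such a $Y$, the errors $h_i-\hat h_i$ are independent. Their densities are proportional to $\varphi_\omega(x)g_i(\gamma x)$ on sets lying between the balls of radii $r/2$ and $2r$, where
$$g_i(y)=\exp\{\tau|y|^2/2-T_i(y+\gamma\hat h_i)+T_i(\gamma\hat h_i)\}.$$
The normalizing constants tend to one. In the conditional mean of $\psi$, replace $g_i$ by its Taylor polynomial of degree $2k$, at a cost of $O(\gamma^{-2k}\gamma^{2k+1})$. Then extend the integral to $\mathbb R^q$, at a cost of $O(\gamma^{-2k}e^{-c\log^2n})$. Since $\gamma\hat h_i\to0$, (2.5) gives
$$\mathbb E[\psi(h_i-\hat h_i)\mid Y]=p(\partial)g_i(0)+o(1)=-2+o(1).$$
The conditional variances are $O(\gamma^{-4k})$, and $m\gamma^{4k}$ is at least a positive power of $n$. By Chebyshev's inequality, $\mathbb P(E)\to1$.

Now suppose $Y$ is produced by an arbitrary kernel from $\mathcal G((v+\eta)I)$. Removing the conditioning from the prior costs $o(1)$. Given the Gaussian observation and $Y$, the $h_i$ are then independent normal vectors with covariance $I/\omega$. With probability tending to one, all their means have norm at most $r$.

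If this holds and $\max_i|\hat h_i|\le r/2$, the variables $\psi(h_i-\hat h_i)$ have conditional variances $O(\gamma^{-4k}\log^{4k}n)$. Their conditional means are nonnegative by (2.6). So $\mathbb P(E)\to0$, uniformly over kernels. ∎

*Proof of Theorem 1.2(i).* Take $\tau'<\tau$ that still satisfies the hypothesis, and put $\eta'=\tau'd^{-1/3}$. The quantity $s$ of Theorem 1.3 is $o(d^{-1/3})$, so $s+\eta'\le\eta$ for large $n$. Fix $v>0$ with $\mathcal I\ge4vD$. By Theorem 1.3, (2.2) and Lemma 2.2(a),
$$\mathcal E\preceq\mathcal G(\mathcal I+(s-v)D)\otimes\mathcal A(vD,\Gamma)\preceq\mathcal G(\mathcal I+\eta D).$$
For the other direction we convert part of the information into an experiment with the opposite skewness. With $V=\mathcal I-(s+v+\eta')D$,
$$\mathcal E\succeq\mathcal A(V,\Gamma)\otimes\mathcal G((v+\eta')D)\succeq\mathcal A(V,\Gamma)\otimes\mathcal A(vD,-\Gamma)\succeq\mathcal G(\mathcal I-\eta D).$$
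Finally, $\|\eta(\mathcal I-D)\|_F=O(\eta)$, so (2.3) replaces $\mathcal I\pm\eta D$ by $(1\pm\eta)\mathcal I$. ∎

*Proof of Theorem 1.1(i).* It suffices to argue along subsequences. By the pigeonhole principle and continuity of $\tau_k$, we can select $\lceil n/\log n\rceil$ nodes on which $T_i\to T$ uniformly, with $\tau_k(T)>\tau$. Choose $\tau'\in(\tau,\tau_k(T))$ and put $\eta'=\tau'd^{-1/3}$, so that $\eta+s\le\eta'$ for large $n$.

Restrict to those $h$ that vanish on the other nodes. This can only decrease deficiencies. In $\mathcal A$ and $\mathcal G$, the selected coordinates of the natural observation are now sufficient. On them $\|\mathcal I-D\|_F=O(1/\log n)$, so (2.3) replaces $\mathcal I$ by $D$. By Theorem 1.3 and Lemma 2.2(b),
$$\delta_+(\eta)+o(1)\ge\delta\big(\mathcal G((1-s+\eta')D),\,\mathcal A((1-s)D,\Gamma)\big)\to1 .$$
Adjoining the same independent experiment to both sides cannot increase a deficiency. Adjoining $\mathcal A(D,-\Gamma)$ gives
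$$\begin{aligned}\delta_-(\eta)+o(1)&\ge\delta\big(\mathcal A((1+s)D,\Gamma),\,\mathcal G((1-\eta)D)\big)\\&\ge\delta\big(\mathcal G((2+s)D),\,\mathcal A((2-\eta)D,-\Gamma)\big)-o(1).\end{aligned}$$
Since $2+s\le2-\eta+\eta'$, the last deficiency tends to one by Lemma 2.2(b). ∎

### 2.2 The case $a>3/4$

Let $\eta\asymp n^{1/2\pm\varepsilon}/d$. By monotonicity in $\eta$, we may take $\varepsilon$ small. Set
$$\gamma=1/(\eta\sqrt d),\qquad \sigma=\eta^3d .$$
Both are polynomially small. In the standardized coordinates, $\Gamma_i(z)=\sigma T_i(\gamma z)$, $\eta=\sigma\gamma^2$ and $\sigma\gamma^4=1/(\eta d)$.

Theorem 1.3 allows $s=o(\eta)$. The last two proofs therefore apply, with $\eta'=\eta/2$ and $\eta'=2\eta$ respectively, once we verify the two conclusions of Lemma 2.2.

For (a), let $\eta\asymp n^{1/2+\varepsilon}/d$. Since $\tau_1=0$, there are uniformly bounded $U_i$ with $\mathbb Ee^{y'U_i}=1+y'y/2-T_i(y)+O(|y|^4)$. In (2.4), replace $\mathbb Ee^{\gamma z'U_i}$ by the compound Poisson transform $\exp\{\sigma(\mathbb Ee^{\gamma z'U_i}-1)\}$. Then
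$$1+r_i(y)=\exp\{\sigma(\mathbb Ee^{y'U_i}-1-y'y/2+T_i(y))\}.$$
This obeys the same growth bound. The Taylor coefficients of $r_i$ are $O(\sigma)$ and start at degree four. So $p_i$ has coefficients $O(\sigma\gamma^4\log^4n)=o(n^{-1/2})$, and the second-moment bound goes through.

For (b), let $\eta\asymp n^{1/2-\varepsilon}/d$ and $T\neq0$. Take a unit vector $u$ with $T(u)\ne0$, and let
$$p(y)=(u'y)^2(u'y+6T(u))^2 .$$
Now $g_i=e^{\sigma Q_i}$, where the cubic polynomials $Q_i$ converge to $|y|^2/2-T(y)$. Since $\int\psi\varphi_\omega=p(0)=0$, we may apply the earlier calculation to $(g_i-1)/\sigma$. This gives
$$\mathbb E[\psi(h_i-\hat h_i)\mid Y]=-(36T(u)^2+o(1))\,\sigma .$$
Replace the threshold $-1$ in $E$ by $-18T(u)^2\sigma$. Both uses of Chebyshev's inequality remain valid, because $m\sigma^2\gamma^8\ge cn^{2\varepsilon}/\log n$. ∎

## 3 Proof of Theorem 1.3

We multiply the Laplace transform of the cubic experiment by the likelihood ratio of the network, and show that the product is still admissible. Put
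$$\rho=d^{-\varepsilon/9},\qquad\lambda=d^{-1/4}/\rho,\qquad\kappa=\lambda^2/\rho^2,\qquad\kappa_1=\kappa/\rho^4=\rho s .$$

For a pair $e=\{i,j\}$ meeting $\mathcal M$, the likelihood ratio of $A_e$ is the polynomial
$$L_e(z)=1+\beta_e\,g_e(z/\sqrt d),\qquad\beta_e=\frac{A_e-\Omega_e^0}{1-\Omega^0_e}.$$
Here $g_e$ involves only the nodes of $e$, has degree at most two and bounded coefficients, and vanishes at $0$. Let $\ell_e$ be the Taylor polynomial of $\log L_e$ of degree $J$. Its coefficients of degree $l$ are $O(|\beta_e|d^{-l/2})$. Write $L_e=e^{\ell_e}(1+r_e)$.

To control growth in the imaginary directions we use $\chi(z)=\sum_v(\lambda z_v)^{4J}$, where $v$ runs over all scalar coordinates. For large $J$, $\chi=o(1)$ on $\mathcal B$. Lemma 2.1, applied at each node with coefficients $O(\rho^{4J})$, gives the following fact.

> **(3.1)** If $F$ is $e^{\kappa z'z/2}$ times an admissible function, then multiplying $F$ by $e^{-\chi}$ or $e^{-2\chi}$ changes $F_h$ by $o(1)$ in norm.

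### 3.1 A criterion for admissibility

Consider real polynomials of the form
$$R(z)=\text{affine}+\sum_{\substack{\alpha,\beta\ne0\\ l=|\alpha|+|\beta|\le J}}\ \sum_{i,j\in\mathcal M}M^{\alpha\beta}_{ij}z_i^\alpha z_j^\beta .$$
Monomials involving one node are placed on the diagonals by a fixed convention.

- $R$ is *tame* if, for $l\ge3$, the absolute row and column sums of $M^{\alpha\beta}$ are $O(d^{1-l/2})$.
- $R$ is *small* if $\|M^{\alpha\beta}\|=O(\lambda^l)$ for all $l\geq 2$.

If $R$ is tame and $h\in\mathcal B$, then $R(h+z)-R(z)$ is small. Indeed, its matrices of degree $l\ge2$ have row and column sums $O(d^{(1-l)/2}\log n)=O(\lambda^l)$.

Let $\Phi(z)$ be the vector of all $(\lambda z_i)^\alpha$ with $i\in\mathcal M$ and $1\le|\alpha|\le J$. Let $\Phi_2(z)$ be its part with $|\alpha|=2$.

**Lemma 3.1.** *Suppose $\Psi(z)=\frac12z'Vz+\Phi_2(z)'Nz+R(z)$ is tame, $R$ is small, and $V\ge\kappa I+N'N$. Then the following hold, uniformly given the implied constants.*

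(a) *For any $c_v\in[1/2,2]$, the function $F=\exp\{\Psi-\sum_vc_v(\lambda z_v)^{4J}\}$ is admissible.*

(b) *If $F=e^{\Psi-\chi}$ or $F=e^{\Psi-2\chi}$, then multiplying $F$ by $\prod_{e\in S}(1+r_e)$, for any set $S$ of pairs, changes $F_h$ by $o(1)$ in norm.*

*Proof.* (a) Up to affine terms, which do not affect $\|F_h\|_*$,
$$\Psi(h+z)=\tfrac\kappa2z'z+\tfrac12z'(V-\kappa I-N'N)z+\tfrac12(Nz+\Phi_2)'(Nz+\Phi_2)+\tfrac12\Phi'M\Phi,$$
with $M$ symmetric and $\|M\|\le C_1$. The second term contributes a Gaussian factor of norm one.

Take independent $\xi\sim N(0,I)$ and $\zeta\sim N(0,M+C_1I)$. The exponential of the last two terms equals
$$\mathbb E\exp\{\xi'Nz+G'\Phi-\tfrac{C_1}2\Phi'\Phi\},\qquad\text{where }G'\Phi=\zeta'\Phi+\xi'\Phi_2 .$$
The vector $G$ is centered Gaussian with covariance at most $C_2I$. The term $\xi'Nz$ is only a translation, and everything else factorizes over the nodes. After rescaling by $\sqrt\kappa$,
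$$\|F_h\|_*\le\mathbb E\prod_i\|f_i\|_*,\qquad f_i(t)=e^{-|t|^2/2+w_i(\mathrm i\rho t)},$$
where
$$w_i(y)=\sum_\alpha\big(G_{i\alpha}y^\alpha-\tfrac{C_1}2y^{2\alpha}\big)-\sum_{v\in i}c_v\big[(y_v+\lambda h_v)^{4J}-(\lambda h_v)^{4J}\big].$$

At imaginary arguments, the linear terms have zero real part and the terms of degree $4J$ are negative. The coefficients $G_{i\alpha}$ multiply terms of degree at most $J$. By Young's inequality,
$$\operatorname{Re}w_i(\mathrm iy)\le C(1+|G_i|)^{4/3}\min(|y|^2,1).$$
If $|G_i|\le\rho^{-1/2}$, Lemma 2.1 applies with coefficients $O(\rho^{1/2})$ and gives $\|f_i\|_*\le1+n^{-2}$. For arbitrary $G_i$, (2.1) gives $\|f_i\|_*\le Ce^{|G_i|^2/(8C_2)}$. Together,
$$\|f_i\|_*\le1+n^{-2}+Ce^{-1/(8C_2\rho)}e^{|G_i|^2/(4C_2)} .$$
For every set $U$ of nodes, $\mathbb E\exp\{\sum_{i\in U}|G_i|^2/(4C_2)\}\le C^{|U|}$. Expanding the product, we obtain
$$\|F_h\|_*\le\big(1+n^{-2}+Ce^{-1/(8C_2\rho)}\big)^n=1+o(1).$$

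(b) We have $|r_e(z)|\le C|z/\sqrt d|^{J+1}\exp(C|z/\sqrt d|^J)$. Let $\chi_e$ be the part of $\chi$ that involves the nodes of $e$. Put $\Theta=(2n)^{1/(4J)}/\lambda$, which is at most $d^{1/4}$ for large $J$. In the variable $y=z/\Theta$,
$$|r_ee^{-\chi_e/(2n)}|\le Cd^{-J/4}e^{-|y|^2}\qquad\text{on }|\operatorname{Re}y|\le1 .$$
By Cauchy's estimates and (2.1), this function, evaluated at $h+\mathrm it$, has norm at most $n^{-3}$.

Expand $\prod_e(1+r_e)$. In each term, move a factor $e^{-\chi_e/(2n)}$ from $F$ to every $r_e$ that appears. What remains of $F$ still has all $c_v\in[1/2,2]$. By (a) and $\chi(h)=o(1)$, its norm at $h+\mathrm it$ is at most $2F(h)$. The terms other than $F$ itself thus have total norm at most $2F(h)\{(1+n^{-3})^{n^2}-1\}=o(F(h))$. ∎

### 3.2 From the cubic experiment to the network

Let $S$ be the set of pairs meeting $\mathcal M$. For use in Section 3.3, we also allow $S$ to omit all pairs that contain one of $\lceil\kappa_1n\rceil$ *reserved* pure nodes from each community. Let $\mathcal E_S$ be the experiment of observing $(A_e)_{e\in S}$.

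Write the terms of degree two and three in the expansion (1.1) for $\mathcal E_S$ as
$$\tfrac12z'\mathcal I_Sz+\Gamma_S(z)+\Phi_2(z)'N_Sz .$$
The last term collects the cubic monomials involving two nodes. The entries of $N_S$ are $O(n^{-1}d^{-1/2}\lambda^{-2})=O(\rho^2/n)$. So $W=N_S'N_S$ has trace $O(\rho^4)$. Define
$$F^0=\exp\{\tfrac12z'(\mathcal I_S+2\kappa I+2W)z+\Gamma_S-\chi\}.$$
By (3.1) and (2.3),
$$\mathcal X(F^0)\simeq\mathcal A(\mathcal I_S+2\kappa I,\Gamma_S). \tag{3.2}$$

Reveal the pairs one at a time, beginning with those inside $\mathcal M$. Then go through the pure nodes, revealing the pairs of each in turn. Order the pure nodes by giving the $j$-th of the $n'$ unreserved pure nodes of a community the time $j/n'$. In this second phase, if a mixed node $i$ has $u_i$ unrevealed pairs, at least $cu_i-C$ of them lead to each community.

After $m$ steps put
$$F^m=F^0\prod_{e\le m}L_e=e^{\Psi^m-\chi}\prod_{e\le m}(1+r_e).$$
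With subscripts indicating the pairs that are summed over,
$$\Psi^m=\tfrac12z'(\mathcal I_{>m}+2\kappa I+2W)z+\Gamma_{>m}-\Phi_2'N_{\le m}z+R^m .$$
Here $R^m$ is $\sum_{e\le m}\ell_e$ with its terms of degree two and three centered under $\mathbb P_0$.

We check the hypotheses of Lemma 3.1. Write $\Gamma_{>m}=\Phi_2'\Delta z$, where $\Delta$ is block diagonal with blocks of norm $O(\rho^2u_i/n)$. The matrix $N=\Delta-N_{\le m}$ satisfies $N'N\le2\Delta'\Delta+2N_{\le m}'N_{\le m}$.

- In the first phase, $\mathcal I_{>m}\ge cI$ and $\|N\|=o(1)$.
- In the second phase, $N_{\le m}=N_S$, and $\mathcal I_{>m}$ is block diagonal with blocks at least $n^{-1}(cu_i-C)I$. Since $\kappa\gg1/n$, we get $\mathcal I_{>m}+\kappa I\ge2\Delta'\Delta$.

So the condition $V\ge\kappa I+N'N$ holds at every step.

Call step $m$ *good* if each mixed node has at most $C_3d$ revealed edges, for a large constant $C_3$, and the matrices of $R^m$ of degrees $l=2,3$ have norm at most $\lambda^l$. This definition does not involve $h$. At a good step, $\Psi^m$ is tame. Also $R^m$ is small, because $d^{1-l/2}\le\lambda^l$ for $l\ge4$. A single step changes each matrix by $O(d^{-l/2})$, so both properties also hold at the first bad step.

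We use the matrix Bernstein inequality [14, Theorem 1.6]. It states that independent centered matrices $X_e$ of order at most $n$, with $\|X_e\|\le L$ and $\|\sum\mathbb EX_eX_e'\|,\|\sum\mathbb EX_e'X_e\|\le v$, satisfy
$$\mathbb P\Big(\big\|\sum X_e\big\|\ge x\Big)\le2n\exp\{-x^2/(2v+2Lx/3)\}.$$
For a matrix of $R^m$ of degree $l$, we have $L=O(d^{-l/2})$ and $v=O(d^{1-l})$. For $l=2,3$, its mean under $\mathbb P_h$ has row and column sums $O(d^{(1-l)/2}\log n)$. Its norm is therefore $O(d^{(1-l)/2}\log n)=o(\lambda^l)$ with probability $1-O(n^{-4})$. Adding a Chernoff bound for the degrees and a union bound, we find that all steps are good with $\mathbb P_h$-probability $1-o(1)$.

Let $m^*$ be the first bad step, or the last step if none is bad. By Lemma 3.1, $F^{m^*}$ is admissible, uniformly over all outcomes. Since $\mathbb E_0L_e(z)=1$ identically in $z$, optional stopping gives $F^0=\mathbb E_0F^{m^*}$. The representing measures therefore satisfy $\mu^0=\mathbb E_0\mu^{m^*}$.

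Consider the two-stage experiment that observes $A_{\le m^*}$ and then draws $u$ from $\mathcal X(F^{m^*})$. The likelihood ratio of the first stage is $F^{m^*}(h)/F^0(h)$. So the joint signed law is
$$\frac{e^{h'u}}{F^0(h)}\;\mathbb P_0(A_{\le m^*})\,\mu^{m^*}(du),$$
and it has norm $1+o(1)$. Here $u$ is sufficient, and its marginal family is $\mathcal X(F^0)$. Hence the two-stage experiment is $\simeq\mathcal X(F^0)$.

With probability $1-o(1)$, the first stage reveals all of $S$. So $\mathcal E_S\preceq\mathcal X(F^0)$. Taking no reserved nodes and using (3.2), we obtain $\mathcal E\preceq\mathcal A(\mathcal I+sD,\Gamma)$.

### 3.3 From the network to the cubic experiment

Now let $S$ omit the reserved nodes. We simulate the second stage of the experiment above. When all steps are good,
$$\Psi^{m^*}=z'(\kappa I+W)z-\Phi_2'N_Sz+R^{m^*}.$$
By Lemma 3.1(a), the function
$$\tilde F=\exp\{z'(\kappa I+W)z+\Phi_2'N_Sz-R^{m^*}-\chi\}$$
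is also admissible. By Lemma 3.1(b) and (3.1), $\mathcal X(F^{m^*}\tilde F)$ is within $o(1)$ of $\mathcal G(4\kappa I+4W)$. So (2.2) gives $\mathcal X(F^{m^*})\preceq\mathcal G(4\kappa I+4W)$, uniformly over good outcomes. Consequently
$$\mathcal X(F^0)\preceq\mathcal E_S\otimes\mathcal G(4W)\otimes\mathcal G(4\kappa I). \tag{3.3}$$

It remains to generate the two Gaussian factors from the network. For pure $j$, the mean of $A_{ij}/(\theta_i\theta_j)$ is a coordinate of $P\pi_i$. Hence any group containing at least $xn$ pure nodes of each community yields a linear unbiased estimator of $h_i$ with covariance $O(1/x)$. These estimators are independent across $i$.

The factor $\mathcal G(4W)$ is equivalent to observing $N(2N_Sh,I)$. Form $\hat h$ from the unreserved pure nodes, and draw from $N(2N_S\hat h,I)$ instead. The joint law with $(A_e)_{e\in S}$ changes by at most
$$C\,\mathbb E|N_S(\hat h-h)|\le C\|N_S\|_F=o(1).$$

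The factor $\mathcal G(4\kappa I)$ is equivalent to independent observations $N(x_i,I)$, where $x_i=2\sqrt\kappa h_i=o(\rho)$. Divide the reserved nodes of each community evenly into $J$ groups. This gives independent unbiased estimators $x_{i1},\ldots,x_{iJ}$ of $x_i$, with covariance $O(\kappa/\kappa_1)=O(\rho^4)$. They are always bounded by $n^C$. By Bernstein's inequality, they are bounded by $\rho$ except with probability $Ce^{-c/\rho}$. Consider the signed density
$$\sum_{j=0}^J\frac{(-1)^j}{j!}\nabla^j\varphi(u)[x_{i1},\ldots,x_{ij}].$$
It has mass one. As in Lemma 2.1, its expected negative mass is $O(n^{-2})$. Its expectation is the Taylor polynomial of $\varphi(u-x_i)$ in $x_i$, whose $L^1$ error is $O(|x_i|^{J+1})=O(n^{-2})$.

Drawing from the normalized positive part at each node therefore simulates $\mathcal G(4\kappa I)$ with total error $O(1/n)$. Only reserved pairs are used, so the result is independent of $\mathcal E_S$.

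Combining these steps with (3.2) and (3.3) gives $\mathcal E\succeq\mathcal A(\mathcal I_S,\Gamma_S)$. Now $\mathcal I_S\ge\mathcal I-C\kappa_1I$, and the coefficients of $\Gamma_S-\Gamma$ are $O(\kappa_1d^{-1/2})$. After rescaling by $\sqrt{\kappa_1}$, Lemma 2.1 shows that $\exp(\frac{\kappa_1}2z'z+\Gamma_S-\Gamma)$ is admissible. Splitting it off by (2.2), and using $\kappa_1=o(s)$, we conclude that
$$\mathcal E\succeq\mathcal A(\mathcal I_S-\kappa_1I,\Gamma)\succeq\mathcal A(\mathcal I-sD,\Gamma).\qquad∎$$
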